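# Sharp Sub-Weibull Concentration Inequalities: A Short Proof by Conditioning on the Tail Event

Claude

*Autonomous unpublished manuscript*

## Abstract

Shen and Lv (2026) gave a tail bound for weighted sums of independent, centered random variables with finite Orlicz $\Psi_\alpha$-norms. Its exponent is the maximum of a Gaussian term and a Weibull term when $\alpha\ge2$, and their minimum when $1\le\alpha\le2$. We prove this theorem in under a page, with the absolute constants $1/8$ and $1/32$. One application of Jensen's inequality bounds the conditional means of the summands given the tail event, and Hölder's inequality finishes the proof. No global bound on the moment generating function is needed, and $\alpha=1$ is not a separate case. The same argument proves their variance-sensitive and martingale inequalities. In those two results the coefficient of the Weibull term has to depend on $\alpha$, and we obtain its optimal order $1/\alpha$.

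## 1 Introduction

Many finite-sample guarantees in statistics and machine learning rest on tail bounds for sums of independent random variables. This paper concerns sub-Weibull summands, a class that contains the sub-exponential ($\alpha=1$) and sub-Gaussian ($\alpha=2$) distributions. Their size is measured as follows.

**Definition 1 (Orlicz norm).** For $\alpha\ge1$, let
$$\|X\|_{\Psi_\alpha}:=\inf\{K>0:\ \mathbb E\exp(|X/K|^\alpha)\le2\}.$$

By monotone convergence, $\mathbb E\exp(|X/K|^\alpha)\le 2$ for every positive $K\ge\|X\|_{\Psi_\alpha}$.

Theorem 1 of Shen and Lv (2026) bounds the tails of weighted sums of such variables, and the bound changes form at $\alpha=2$. Its proof estimates the moment generating function at every argument, through several pages of power series calculations. The theorem also asserts that its constants are independent of $\alpha$. This assertion is delicate, since losing a fixed factor in the scale of $t$ changes the coefficient of $t^\alpha$ exponentially in $\alpha$. We therefore ask:

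> *Is there one short argument that gives both sides of the phase transition, with constants independent of $\alpha$?*

We give such an argument. For independent and identically distributed (i.i.d.) summands, it yields the following case of Theorem 1 below.

**Corollary 1 (I.i.d. summands).** *Let $X_1,\dots,X_n$ be i.i.d. with mean zero and $K:=\|X_1\|_{\Psi_\alpha}\in(0,\infty)$. For $t\ge0$,*
$$
\mathbb P\Big(\Big|\sum_{i=1}^nX_i\Big|\ge t\Big)\le
\begin{cases}
2\exp\Big(-\dfrac18\max\Big\{\dfrac{t^2}{nK^2},\dfrac{t^\alpha}{n^{\alpha-1}K^\alpha}\Big\}\Big),&\alpha\ge2,\\[3mm]
2\exp\Big(-\dfrac1{32}\min\Big\{\dfrac{t^2}{nK^2},\dfrac{t^\alpha}{n^{\alpha-1}K^\alpha}\Big\}\Big),&1\le\alpha\le2.
\end{cases}
$$

The idea is to ask how far conditioning on an event $A$ can move the means of the normalized summands. We show that moving one mean to $x$ costs at least $g(x)/8$, out of a total budget of $\log(1/\mathbb P(A))$, where
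$$
g(x):=\begin{cases}x^2,&|x|\le1,\\ |x|^\alpha,&|x|>1.\end{cases}\tag{1}
$$
This function equals $\max\{x^2,|x|^\alpha\}$ for $\alpha\ge2$ and $\min\{x^2,|x|^\alpha\}$ for $\alpha\le2$, which accounts for the phase transition.

### 1.1 Related works

One line of work starts from special distributions. Talagrand (1994) treated symmetric Weibull-type laws, and Gluskin and Kwapień (1995) treated symmetric laws with log-concave tails. For $1\le\alpha\le2$, Adamczak et al. (2011) transferred Talagrand's estimate to general centered summands, using symmetrization, the contraction principle and Khintchine's inequality.

A second line bounds the moment generating function globally; see Buldygin and Kozachenko (2000). In this way Liu and Watbled (2009, Theorem 1.1) obtained the equal-weight bound for all $\alpha\ge1$, even for martingales, with a constant depending on $\alpha$. The proof of Shen and Lv (2026) is also of this kind. The shortest earlier route we know is through Theorem 2.7 of Zajkowski (2020). It uses a quadratic estimate for small arguments and Young's inequality for large ones, and then joins the two ranges. A Chernoff optimization then gives the weighted bound up to a constant factor in the scale of $t$. For large $\alpha$ this is weaker than the stated theorem.

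A third line is the source of our method. Conditioning on the event to be estimated is an idea of Csiszár (1984) and Marton (1986). For independent random signs, the conditional means $m_i$ given $A$ satisfy $\sum_i m_i^2\le2\log(1/\mathbb P(A))$. This is the level-one inequality, or Chang's lemma (Talagrand, 1996; Chang, 2002; Impagliazzo et al., 2014), and our Lemma 1 is its sub-Weibull analogue. Bolley and Villani (2005) and Gozlan (2006) bounded shifts of the mean by relative entropy under exponential integrability. Up to a rescaling of the argument of $g$, Lemma 1 can be deduced by tensorizing Theorem 1.7 of Gozlan (2006). The proof of that theorem, however, again invokes a global bound on the moment generating function.

Table 1 compares the direct routes to the weighted inequality.

| Route | Steps | Coefficient of the Weibull term obtained for $\alpha\ge2$ |
|---|---|---|
| Shen and Lv (2026) | Moment bounds, Stirling's formula, regrouping of series by cases, Chernoff optimization | $c^\alpha$ (see Remark 1) |
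| Via Zajkowski (2020) | Local quadratic estimate, Young's inequality, joining of ranges, Chernoff optimization | $c^\alpha$ |
| This paper | Local quadratic estimate, Jensen, Hölder | $1/8$ |

*Table 1. Here $c\in(0,1)$ denotes an absolute constant. The first two routes treat $\alpha=1$ separately.*

### 1.2 Our contributions

First, Section 2 gives Theorem 1 of Shen and Lv (2026) in full, for arbitrary weights and non-identical distributions, with explicit absolute constants. The simplification comes from choosing a test function for each coordinate *after* its conditional mean is known. Small means are tested with a linear function. Large means are tested with $|y|^\alpha$, for which the required estimate is the definition of the Orlicz norm. Thus the large-deviation range, which takes most of the work in the earlier proofs, needs no calculation.

Second, Section 3 gives their variance-sensitive Theorem 3 by changing the slope of the linear test function. It also determines how the constant in that theorem depends on $\alpha$.

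Third, Section 4 gives their martingale Theorem 4, strengthened to a maximal inequality.

The proofs appear in the Supplementary Material and use none of the results cited above. Section A there is the entire proof of the main theorem.

*Notation.* The exponent $\beta\in(1,\infty]$ is defined by $1/\alpha+1/\beta=1$. For vectors, $\|\cdot\|_p$ is the $\ell_p$-norm and $\langle\cdot,\cdot\rangle$ is the standard inner product. The weights $a_i$ are real and not all zero. Summands that vanish almost surely are discarded.

## 2 Concentration inequalities in terms of the Orlicz norm

We begin with the bound on conditional means. The function $g$ is given by (1).

**Lemma 1 (Conditional means).** *Let $\alpha\ge1$, and let $Y_1,\dots,Y_n$ be independent with $\mathbb EY_i=0$ and $\mathbb E\exp(|Y_i|^\alpha)\le2$. For any event $A$ of positive probability, the numbers $m_i:=\mathbb E[Y_i\mid A]$ satisfy*
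$$\sum_{i=1}^n g(m_i)\le8\log\frac1{\mathbb P(A)}.$$

Taking $A$ to be the tail event and applying Hölder's inequality gives the main theorem.

**Theorem 1 (Concentration inequalities).** *Let $X_1,\dots,X_n$ be independent with mean zero and $\|X_i\|_{\Psi_\alpha}\le K_i$, where $0<K_i<\infty$. Put $S:=\sum_{i=1}^na_iX_i$ and $b:=(a_iK_i)_{i\le n}$, and let $t\ge0$. If $\alpha\ge2$, then*
$$\mathbb P(|S|\ge t)\le2\exp\Big(-\frac18\max\Big\{\frac{t^2}{\|b\|_2^2},\frac{t^\alpha}{\|b\|_\beta^\alpha}\Big\}\Big).$$
*If $1\le\alpha\le2$, then*
$$\mathbb P(|S|\ge t)\le2\exp\Big(-\frac1{32}\min\Big\{\frac{t^2}{\|b\|_2^2},\frac{t^\alpha}{\|b\|_\beta^\alpha}\Big\}\Big).$$

With $K_i=\|X_i\|_{\Psi_\alpha}$, this is Theorem 1 of Shen and Lv (2026), with $C_1=1/8$ and $C_2=1/32$.

**Remark 1 (Uniformity in $\alpha$).** For $\alpha\ge2$, Shen and Lv derive the Weibull term from a bound $\mathbb Ee^{\lambda Y}\le\exp(C\lambda^\beta)$, for $\lambda\ge0$ and centered $Y$ of unit Orlicz norm. The best Chernoff exponent available from this bound is
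$$\sup_{\lambda\ge0}\big(\lambda t-C\lambda^\beta\|b\|_\beta^\beta\big)=\frac{1}{\alpha(\beta C)^{\alpha-1}}\cdot\frac{t^\alpha}{\|b\|_\beta^\alpha}.$$
Any $C$ valid for all $\alpha\ge2$ is at least $1$: take a normalized random sign, and let $\alpha\to\infty$ and then $\lambda\to\infty$. The coefficient above therefore tends to zero as $\alpha$ grows. Theorem 1 shows that the uniformity they state is nevertheless true.

## 3 Concentration inequalities with a separate variance parameter

The variance of a summand can be far smaller than its squared Orlicz norm. Shen and Lv (2026) capture this with the following condition, in which we include their standing assumption $\sigma\le L$.

**Definition 2.** Let $\alpha\ge1$ and $0<\sigma\le L$. A random variable $X$ satisfies the *$(\sigma,L)$ moment condition* if
$$\mathbb E|X|^k\le k^{k/\alpha}\sigma^2L^{k-2}\quad\text{for every integer }k\ge2.$$

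A small variance makes small shifts of the mean more expensive. For $0<v\le1$, the appropriate cost is
$$
g_v(x):=\begin{cases}x^2/v,&|x|\le v,\\ |x|,&v<|x|\le1,\\ |x|^\alpha,&|x|>1.\end{cases}
$$

**Lemma 2 (Conditional means with variance).** *Let $Y_1,\dots,Y_n$ be as in Lemma 1. Suppose also that $\mathbb Ee^{\lambda Y_i}\le e^{2v_i\lambda^2}$ for $|\lambda|\le1$, where $0<v_i\le1$. For any event $A$ of positive probability, the numbers $m_i:=\mathbb E[Y_i\mid A]$ satisfy*
$$\sum_{i=1}^ng_{v_i}(m_i)\le8\log\frac1{\mathbb P(A)}.$$

The three pieces of $g_v$ produce the Gaussian, exponential and Weibull regimes of the next theorem.

**Theorem 2 (Variance-sensitive inequalities).** *Let $X_1,\dots,X_n$ be independent with mean zero, and let $X_i$ satisfy the $(\sigma_i,L_i)$ moment condition. Put*
$$S:=\sum_{i=1}^na_iX_i,\qquad b:=(a_iL_i)_{i\le n},\qquad V:=\sum_{i=1}^na_i^2\sigma_i^2,\qquad c_0:=\frac1{512e^2},$$
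*and let $t\ge0$. If $\alpha\ge2$, then*
$$\mathbb P(|S|\ge t)\le2\exp\Big(-c_0\max\Big\{\frac{t^\alpha}{\alpha\|b\|_\beta^\alpha},\ \frac{t^2}{\|b\|_2^2},\ \min\Big\{\frac{t^2}V,\frac t{\|b\|_\infty}\Big\}\Big\}\Big).\tag{2}$$
*If $1\le\alpha\le2$, then*
$$\mathbb P(|S|\ge t)\le2\exp\Big(-c_0\min\Big\{\frac{t^2}V,\ \max\Big\{\frac t{\|b\|_\infty},\frac{t^\alpha}{\|b\|_\beta^\alpha}\Big\}\Big\}\Big).\tag{3}$$

Since $\min\{x,\max\{y,z\}\}=\max\{\min\{x,y\},\min\{x,z\}\}$, this gives Theorem 3 of Shen and Lv (2026), with their $C$ equal to $c_0$ for $\alpha\le2$ and to $c_0/\alpha$ for $\alpha\ge2$. Their notation suggests that $C$ is absolute. The next result shows that this is impossible, and that the factor $1/\alpha$ in (2) has the best possible order.

**Proposition 1 (Dependence on $\alpha$).** *Fix $\alpha\ge1$. Suppose that $\mathbb P(|X|\ge t)\le2\exp(-Ct^\alpha)$ for all $t\ge0$ and all centered $X$ satisfying the $(1,1)$ moment condition. Then $C\le1/(e\alpha)$.*

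The correction has little effect on deviation thresholds, because it multiplies $\|b\|_\beta$ by $\alpha^{1/\alpha}<3/2$.

## 4 Application to martingales

Independence enters the proofs only once, to bound the expectation of a product. The tower property does this equally well.

**Theorem 3 (Martingales).** *Let $(X_i)_{i\ge1}$ be martingale differences for a filtration $(\mathcal F_i)_{i\ge0}$. Suppose that, for some $\alpha\ge1$ and constants $0<\sigma_i\le L_i$,*
$$\mathbb E\big[|X_i|^k\mid\mathcal F_{i-1}\big]\le k^{k/\alpha}\sigma_i^2L_i^{k-2}\quad\text{a.s. for every integer }k\ge2.$$
*Put $b:=(a_iL_i)_{i\ge1}$ and $V:=\sum_{i\ge1}a_i^2\sigma_i^2$, and assume that $V$ and $\|b\|_\beta$ are finite. Then $M_n:=\sum_{i\le n}a_iX_i$ converges almost surely to a limit $M_\infty$. In their respective ranges of $\alpha$, the bounds (2) and (3) hold with $|S|$ replaced by $\sup_n|M_n|$, and hence also by $|M_\infty|$.*

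## 5 Discussions

The phase transition and the mixing of tails can both be read from the cost of shifting a single mean. Working with this cost directly avoids the passage to the moment generating function and back, which is where the proofs in Table 1 become longer and lose uniformity in $\alpha$. We have not tried to optimize the numerical constants, and it would be of interest to find the best ones in Theorem 1. The moment, vector and matrix estimates that Shen and Lv (2026) deduce from their tail bounds are not revisited here.

---

# Supplementary Material

## A Proofs for Section 2

### A.1 Proof of Lemma 1

We start with a standard local estimate. For $|\lambda|\le1$ and $y\in\mathbb R$,
$$e^{\lambda y}-1-\lambda y\le\lambda^2\big(e^{|y|}-1-|y|\big)\le\lambda^2e^{|y|^\alpha}.$$
The first inequality holds term by term in the power series. For the second, the bracket is at most $e-2<1$ if $|y|\le1$, and at most $e^{|y|}\le e^{|y|^\alpha}$ otherwise. Taking expectations gives
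$$\mathbb Ee^{\lambda Y_i}\le1+2\lambda^2\le e^{2\lambda^2}.\tag{A.1}$$

Define the convex functions
$$
f_i(y):=\begin{cases}m_iy/4-m_i^2/8,&\text{if }|m_i|\le1,\\ |y|^\alpha-\log2,&\text{if }|m_i|>1.\end{cases}
$$
Then $\mathbb Ee^{f_i(Y_i)}\le1$, by (A.1) with $\lambda=m_i/4$ in the first case and by hypothesis in the second. Also $f_i(m_i)\ge g(m_i)/8$, with equality in the first case and because $1-\log2>1/8$ in the second.

The function $F(y):=\exp\big(\sum_if_i(y_i)\big)$ is positive and convex on $\mathbb R^n$. By independence, and by Jensen's inequality under $\mathbb P(\,\cdot\mid A)$,
$$1\ge\mathbb EF(Y)\ge\mathbb P(A)\,\mathbb E[F(Y)\mid A]\ge\mathbb P(A)F(m)\ge\mathbb P(A)\exp\Big(\frac18\sum_ig(m_i)\Big).\tag{A.2}$$
Taking logarithms proves the lemma. ∎

### A.2 Proof of Theorem 1

It suffices to bound the probability of $A:=\{S\ge t\}$, since the same bound applies to $-S$. We may assume $\mathbb P(A)>0$. Put $Y_i:=X_i/K_i$, $m_i:=\mathbb E[Y_i\mid A]$ and $u:=8\log(1/\mathbb P(A))$. By the definition of $A$ and Lemma 1,
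$$t\le\mathbb E[S\mid A]=\langle b,m\rangle,\qquad\sum_ig(m_i)\le u.$$

*Case 1: $\alpha\ge2$.* Here $g(x)=\max\{x^2,|x|^\alpha\}$, so $\|m\|_2^2\le u$ and $\|m\|_\alpha^\alpha\le u$. Hölder's inequality gives
$$t\le\min\big\{\|b\|_2u^{1/2},\ \|b\|_\beta u^{1/\alpha}\big\}.$$
That is, $u\ge\max\{t^2/\|b\|_2^2,\ t^\alpha/\|b\|_\beta^\alpha\}$.

*Case 2: $1\le\alpha\le2$.* Hölder's inequality, applied separately to the indices with $|m_i|\le1$ and to those with $|m_i|>1$, gives
$$t\le\|b\|_2u^{1/2}+\|b\|_\beta u^{1/\alpha}.$$
One of the two terms is at least $t/2$. Since $2^\alpha\le4$, we get $u\ge\frac14\min\{t^2/\|b\|_2^2,\ t^\alpha/\|b\|_\beta^\alpha\}$.

In both cases the claim follows from $\mathbb P(A)=e^{-u/8}$. ∎

## B Proofs for Section 3

### B.1 Proof of Lemma 2

For $|m_i|>1$, keep $f_i(y)=|y|^\alpha-\log2$. For $|m_i|\le1$, take
$$f_i(y):=\lambda_iy-2v_i\lambda_i^2,\qquad\lambda_i:=\frac{m_i}{4\max\{v_i,|m_i|\}}.$$
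As $|\lambda_i|\le1/4$, the hypotheses give $\mathbb Ee^{f_i(Y_i)}\le1$ for every $i$.

If $|m_i|\le v_i$, then $f_i(m_i)=m_i^2/(8v_i)$. If $v_i<|m_i|\le1$, then $f_i(m_i)=|m_i|/4-v_i/8\ge|m_i|/8$. Thus $f_i(m_i)\ge g_{v_i}(m_i)/8$ for every $i$, and (A.2) holds with $g_{v_i}$ in place of $g$. ∎

### B.2 Proof of Theorem 2

We first convert the moment condition into the hypotheses of Lemma 2, using $k^k\le e^kk!$. Put $Y_i:=X_i/(4eL_i)$ and $v_i:=\sigma_i^2/L_i^2\le1$. For $|\lambda|\le1$,
$$\mathbb Ee^{\lambda Y_i}\le1+v_i\sum_{k\ge2}\frac{|\lambda|^kk^k}{(4e)^kk!}\le1+v_i\lambda^2\sum_{k\ge2}4^{-k}\le e^{2v_i\lambda^2}.\tag{B.1}$$
For an integer $j\ge1$, the integer $k:=\lfloor\alpha j\rfloor+1$ satisfies $k\ge2$ and $\alpha j\le k\le2\alpha j$. Therefore
$$\mathbb E|X_i/L_i|^{\alpha j}\le\big(\mathbb E|X_i/L_i|^k\big)^{\alpha j/k}\le k^j\le(2e\alpha)^jj!.$$
With $\kappa:=(4e\alpha)^{1/\alpha}$, summing the exponential series gives
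$$\mathbb E\exp\big(|X_i/(\kappa L_i)|^\alpha\big)\le\sum_{j\ge0}2^{-j}=2.\tag{B.2}$$
Since $\alpha\le e^{\alpha-1}$, we have $\kappa\le4e$. Hence $\mathbb E\exp(|Y_i|^\alpha)\le2$, and Lemma 2 applies.

As before, it suffices to treat $A:=\{S\ge t\}$ with $\mathbb P(A)>0$. Put $m_i:=\mathbb E[Y_i\mid A]$ and $u:=8\log(1/\mathbb P(A))$, so that $\sum_ig_{v_i}(m_i)\le u$. On the indices with $|m_i|\le v_i$, apply the Cauchy–Schwarz inequality, using $\sum_ib_i^2v_i=V$. On the other indices $g_{v_i}(m_i)=\max\{|m_i|,|m_i|^\alpha\}$, and we apply Hölder's inequality. This gives
$$\frac t{4e}\le\langle b,m\rangle\le\sqrt{Vu}+\min\big\{\|b\|_\infty u,\ \|b\|_\beta u^{1/\alpha}\big\}.$$
One of the two terms on the right is at least $s:=t/(8e)$, so
$$\log\frac1{\mathbb P(A)}=\frac u8\ge\frac18\min\Big\{\frac{s^2}V,\ \max\Big\{\frac s{\|b\|_\infty},\frac{s^\alpha}{\|b\|_\beta^\alpha}\Big\}\Big\}.\tag{B.3}$$

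For $\alpha\le2$, this implies (3), because $c_0=\frac18(8e)^{-2}$.

For $\alpha\ge2$, dropping the $s^\alpha$ term from (B.3) gives the third entry of the maximum in (2). By (B.2), Theorem 1 also applies with $K_i=\kappa L_i$. It gives the exponents
$$\frac{t^\alpha}{32e\alpha\|b\|_\beta^\alpha}\qquad\text{and}\qquad\frac{t^2}{8\kappa^2\|b\|_2^2}\ge\frac{t^2}{128e^2\|b\|_2^2},$$
which cover the first two entries. ∎

### B.3 Proof of Proposition 1

Fix $r>0$ and put $p:=\exp(-r^\alpha/(e\alpha))$. Let $X$ take each of the values $\pm r$ with probability $p/2$, and let it be zero otherwise. Since $\log z\le z/e$ for $z>0$,
$$\frac{\mathbb E|X|^k}{k^{k/\alpha}}=p\exp\Big(\frac k\alpha\log\frac{r^\alpha}k\Big)\le p\exp\Big(\frac{r^\alpha}{e\alpha}\Big)=1.$$
Thus $X$ is centered and satisfies the $(1,1)$ moment condition. The assumed bound at $t=r$ reads $\exp(-r^\alpha/(e\alpha))\le2\exp(-Cr^\alpha)$. Letting $r\to\infty$ gives $C\le1/(e\alpha)$. ∎

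## C Proofs for Section 4

### C.1 Proof of Theorem 3

The case $k=2$ of the hypothesis gives $\mathbb EM_n^2\le4V$. Hence $M_n$ converges almost surely, by the martingale convergence theorem.

The derivations of (A.1), (B.1) and (B.2) remain valid with expectations conditional on $\mathcal F_{i-1}$. The $m_i$ are numbers, so the test functions $f_i$ are deterministic, and they satisfy $\mathbb E[e^{f_i(Y_i)}\mid\mathcal F_{i-1}]\le1$. The tower property then gives $\mathbb EF(Y)\le1$, which was the only use of independence. Therefore (2) and (3) hold for every finite sum of martingale differences satisfying the conditional moment condition.

The case $t=0$ is trivial, so fix $0<s<t$ and let $\tau:=\inf\{k\ge1:|M_k|\ge s\}$. Since $\{\tau\ge i\}\in\mathcal F_{i-1}$, the variables $X_i\mathbf 1_{\{\tau\ge i\}}$ satisfy the same hypotheses as the $X_i$. Write $R(s)$ for the right side of (2) or (3) at level $s$, computed from the infinite sequences. Truncating the sequences only decreases this bound, so
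$$\mathbb P\Big(\max_{k\le n}|M_k|\ge s\Big)=\mathbb P(|M_{n\wedge\tau}|\ge s)\le R(s).$$
Letting $n\to\infty$ gives $\mathbb P(\sup_k|M_k|\ge t)\le R(s)$. Since $R$ is continuous, letting $s\uparrow t$ finishes the proof. ∎
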